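# DENSITY ESTIMATION UNDER LONG-RANGE DEPENDENCE WITHOUT CHAINING

Claude

*Autonomous unpublished manuscript*

Csörgő and Mielniczuk proved that, for an instantaneous function of a long-range dependent Gaussian sequence and under smoothness and bandwidth conditions, the normalized error of a kernel density estimator is almost surely uniformly close to a single Hermite term, and hence converges weakly in the supremum norm. We give a short proof of their theorem, in which a second-moment bound and two Fourier inversions replace the chaining inequalities for the empirical process. One argument covers both of their sets of conditions. If the covariances decay with exponent $\alpha$ and the Hermite rank is $m<1/\alpha$, the only lower bound needed on the bandwidth is $n^\beta b_n\to\infty$ for some $\beta<(1-m\alpha)/2$. This is weaker than theirs when $\alpha<1/(m+2)$.

*AMS subject classifications.* Primary 62G07; secondary 60F15, 60F17.

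*Key words and phrases.* Kernel density estimators, long-range dependence, Hermite expansion, Fourier inversion, maximal inequality.

## 1. Introduction and results

Let $\{Z_j\}_{j\ge1}$ be a stationary Gaussian sequence of standard normal variables, with correlations $r(0)=1$ and $r(j)=j^{-\alpha}L(j)$ for $j\in\mathbb N$. Here $0<\alpha<1$, and $L$ is slowly varying at infinity and eventually positive. The observations are $X_j=G(Z_j)$ for a Borel function $G:\mathbb R\to\mathbb R$. We write $Z=Z_1$ and $X=X_1$, and suppose that $X$ has a density $f$. The supremum norm of a function on $\mathbb R$ is $\|\cdot\|_\infty$, and $\|\xi\|_p=(E|\xi|^p)^{1/p}$ for a random variable $\xi$ and finite $p$.

The Hermite polynomials $H_k(z)=(-1)^ke^{z^2/2}(d/dz)^ke^{-z^2/2}$, $k\ge0$, form an orthogonal basis of $L^2$ of the standard normal law, and they satisfy the classical identity

$$
E\big(H_k(Z_j)H_p(Z_l)\big)=I\{k=p\}\,k!\,r(|j-l|)^k. \tag{1.1}
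$$

For $k\ge1$ put $J_k(x)=E(H_k(Z)I\{X\le x\})$. The Hermite rank $m$ is the least $k\ge1$ for which $J_k$ is not identically zero. *We assume that $m\alpha<1$.* Set

$$
A_{kn}=\frac1n\sum_{j=1}^n\frac{H_k(Z_j)}{k!},\qquad
d_{m,n}=\Big\|\sum_{j=1}^nH_m(Z_j)\Big\|_2,\qquad
Y_{mn}=\frac{n}{d_{m,n}}A_{mn}.
$$

By (1.1) and regular variation, $d_{m,n}^2$ is asymptotic to a positive multiple of $n^{2-m\alpha}L^m(n)$ [Taqqu (1975), Lemma 3.1]. In particular,

$$
n/d_{m,n}=O(n^{m\alpha/2+\varepsilon})\qquad\text{for every }\varepsilon>0. \tag{1.2}
$$

The noncentral limit theorem of Dobrushin and Major (1979) and Taqqu (1979) states that

$$
Y_{mn}\to_{\mathscr D}Y_m\quad\text{in }\mathbb R, \tag{1.3}
$$

where $m!\,Y_m$ is the value at time 1 of the Hermite process of rank $m$, normalized to have variance 1 at that time.

The remaining standing assumptions are also those of Csörgő and Mielniczuk (1995), cited below as CM: *the function $J_m$ has a bounded, uniformly continuous derivative, and the kernel $K$ is continuously differentiable, has compact support and integrates to* 1. For $b>0$ let

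$$
K_b(u)=\frac1bK\Big(\frac ub\Big),\qquad f_{n,b}(x)=\frac1n\sum_{j=1}^nK_b(x-X_j),
$$

so that $E f_{n,b}$ is the convolution $K_b*f$. Our basic estimate holds simultaneously in the sample size and the bandwidth.

**PROPOSITION 1.** *Under the standing assumptions, let $f$ be bounded and let $0<\varepsilon\le1/2$. There is an a.s. finite random variable $W$ such that, for all $n\in\mathbb N$ and all $b\in(0,1]$,*

$$
\big\|f_{n,b}-K_b*f-(K_b*J_m')A_{mn}\big\|_\infty
\le W\Big(\frac nb\Big)^{\varepsilon}\Big\{n^{-(m+1)\alpha/2}+\frac1{b\sqrt n}\Big\}. \tag{1.4}
$$

Given positive bandwidths $b_n$, define

$$
D_n=\frac n{d_{m,n}}(f_{n,b_n}-f),\qquad J'_{mn}=K_{b_n}*J_m'.
$$

Let $\mathscr C$ be the space of bounded continuous functions on $\mathbb R$ with the norm $\|\cdot\|_\infty$. Convergence in distribution in $\mathscr C$ will mean convergence of the expectations of all bounded continuous functionals. This includes convergence with respect to the ball $\sigma$-algebra, the notion used in CM.

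**THEOREM 1.** *Under the standing assumptions, let $\ell\ge2$ be an integer such that $f$ has $\ell-1$ absolutely continuous derivatives, $f^{(\ell)}$ is bounded, and $\int s^jK(s)\,ds=0$ for $j=1,\dots,\ell-1$. Suppose that*

$$
n^\gamma b_n\to0\ \text{ for some }\gamma>\frac{m\alpha}{2\ell},
\qquad
n^\beta b_n\to\infty\ \text{ for some }0<\beta<\frac{1-m\alpha}2. \tag{1.5}
$$

*Then*

$$
\|D_n-J'_{mn}Y_{mn}\|_\infty\to0\quad a.s., \tag{1.6a}
$$

$$
\|D_n-J'_mY_{mn}\|_\infty\to_P0, \tag{1.6b}
$$

*and $D_n\to_{\mathscr D}J_m'Y_m$ in $\mathscr C$. If $J_m'$ satisfies a Hölder condition of some order $\tau\in(0,1]$ on $\mathbb R$, then* (1.6b) *holds almost surely as well.*

This contains the main result of CM, their Theorem 1, together with their supplement on Hölder continuous $J_m'$. They require either $\beta<\min(\alpha,1-m\alpha)/2$, or else a bounded $f$, $\alpha<1/(m+1)$ and $\beta<\min(2\alpha,1-m\alpha)/2$. Each alternative implies the second condition in (1.5), which is strictly weaker than both when $\alpha<1/(m+2)$. For instance, if $m=1$, $\alpha=1/10$, $\ell=2$ and $b_n=n^{-\delta}$, their range $1/40<\delta<1/10$ becomes $1/40<\delta<9/20$. We do not claim that (1.5) is optimal. Their further theorems, on the iterated logarithm and on derivatives of $f$, are not treated here.

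The proof in CM integrates by parts to reach the empirical distribution function. It then needs the chaining inequality of Dehling and Taqqu (1989) with sharpened exponents. For the second alternative it also needs a new version of that chaining argument, with one more Hermite term, and the law of the iterated logarithm of Mori and Oodaira (1987). The proof below uses none of these, nor any other result on empirical processes. The scalar limit (1.3) enters only at the end, to pass from (1.6b) to weak convergence. It cannot be avoided there, since evaluating $D_n$ at a point where $J_m'\ne0$ recovers it.

The individual tools are known. Hermite expansions were used for the estimator at fixed points by Cheng and Robinson (1991), Rosenblatt (1991) and Ho (1996). Removing the supremum over $x$ by Fourier inversion of the kernel is Parzen's (1962) device for uniform consistency; Bierens (1983) applied it to dependent data, and Ghosh (2014) to regression under Gaussian subordination. For long-memory linear processes, Ho and Hsing (1996) and Wu (2003) gave uniform expansions of higher order, the latter by bounding suprema through integral norms. The lemma in Section 2 is an inequality of Rademacher–Menshov type [compare Móricz (1976)]. We prove it by the Pólya–Vinogradov method of completing a sum [see Iwaniec and Kowalski (2004), Chapter 12].

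The closest precedent for our treatment of the remainder is Betken and Dehling (2021, Theorem 2.7 and Corollary 2.2). They reduce the empirical characteristic function to its leading Hermite term in a weighted $L^2$ norm, in probability; see Düker, Ruiz-Medina and Zoubouloglou (2026) for general Hilbert spaces. Here we subtract every Hermite term of order below $1/\alpha$, and we take the supremum over $n$ inside such a norm. The result is one random variable, $V$ in (2.6), that controls the remainder for all $n$, $x$ and $b\le1$.

## 2. Proofs

Constants $C$ may depend on $\varepsilon$, the kernel and the model, but never on $n$, $N$, $x$, $b$, $t$ or $\theta$. Integrals without limits are over $\mathbb R$. All the almost sure bounds come from the following inequality.

**LEMMA.** *Let $k\in\mathbb N$, $\rho=\min(k\alpha,1)/2$ and $\varepsilon>0$. Let $h:\mathbb R\to\mathbb C$ be a Borel function with $\|h(Z)\|_2\le1$ and $E(h(Z)H_p(Z))=0$ for $0\le p<k$. Then*

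$$
h^*:=\sup_{n\ge1}\,n^{\rho-\varepsilon}\Big|\frac1n\sum_{j=1}^nh(Z_j)\Big|
$$

*satisfies $\|h^*\|_2\le C$, where $C$ depends only on $r$, $k$ and $\varepsilon$.*

**PROOF.** Expand $h=\sum_{p\ge k}a_pH_p/\sqrt{p!}$, where $\sum|a_p|^2\le1$. By (1.1) and the slow variation of $L$,

$$
\big|E\big(h(Z_j)\overline{h(Z_l)}\big)\big|
=\Big|\sum_{p\ge k}|a_p|^2r(|j-l|)^p\Big|
\le|r(|j-l|)|^k\le C(1+|j-l|)^{-2\rho+\varepsilon}.
$$

Put $U_N(\theta)=\sum_{j=1}^Ne^{2\pi ij\theta}h(Z_j)$. Since $-2\rho+\varepsilon>-1$, summing the last bound over $j,l\le N$ gives

$$
\|U_N(\theta)\|_2\le CN^{1-\rho+\varepsilon/2}\qquad\text{for all real }\theta. \tag{2.1}
$$

For every $n\le N$, orthogonality of the exponentials shows that

$$
\sum_{j=1}^nh(Z_j)=\int_{-1/2}^{1/2}U_N(\theta)\sum_{l=1}^ne^{-2\pi il\theta}\,d\theta.
$$

The geometric sum has modulus at most $w_N(\theta)=\min\{N,1/(2|\theta|)\}$, whose integral over $[-1/2,1/2]$ is $1+\log N$. Thus all these partial sums are bounded in modulus by

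$$
M_N=\int_{-1/2}^{1/2}|U_N(\theta)|\,w_N(\theta)\,d\theta,
$$

and $\|M_N\|_2\le C(1+\log N)N^{1-\rho+\varepsilon/2}$ by (2.1) and Minkowski's inequality. Each $n$ lies in $(N/2,N]$ for some $N\in\{1,2,4,\dots\}$, so

$$
\|h^*\|_2\le\sum_{N=1,2,4,\dots}(N/2)^{\rho-1-\varepsilon}\|M_N\|_2
\le C\sum_{N=1,2,4,\dots}(1+\log N)N^{-\varepsilon/2}<\infty.\qquad\square
$$

**PROOF OF PROPOSITION 1.** Let $q$ be the least integer with $q\alpha\ge1$; then $q>m$. For a bounded Borel function $g:\mathbb R\to\mathbb C$ define

$$
(\Pi g)(z)=g(G(z))-\sum_{k=0}^{q-1}E\big(g(X)H_k(Z)\big)\frac{H_k(z)}{k!},\qquad z\in\mathbb R.
$$

This is the projection of $g\circ G$ onto the orthogonal complement of $H_0,\dots,H_{q-1}$. Taking $g=g_{x,b}:=K_b(x-\cdot)$ and averaging over $z=Z_1,\dots,Z_n$, we obtain

$$
f_{n,b}(x)=\sum_{k=0}^{q-1}c_k(x,b)A_{kn}+R_n(x,b), \tag{2.2}
$$

where

$$
c_k(x,b)=E\big(K_b(x-X)H_k(Z)\big),\qquad R_n(x,b)=\frac1n\sum_{j=1}^n(\Pi g_{x,b})(Z_j).
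$$

*The terms $k\le m$.* The term $k=0$ is $(K_b*f)(x)$. For $k\ge1$, the function $J_k$ is the distribution function of the finite signed measure $B\mapsto E(H_k(Z)I\{X\in B\})$, so $c_k(x,b)=\int K_b(x-y)\,dJ_k(y)$. This vanishes for $1\le k<m$, and therefore

$$
\sum_{k=0}^mc_k(x,b)A_{kn}=(K_b*f)(x)+(K_b*J_m')(x)A_{mn}. \tag{2.3}
$$

*The terms $m<k<q$, if there are any.* Hölder's inequality with the exponents $1/\varepsilon$ and $p=1/(1-\varepsilon)$ gives

$$
|c_k(x,b)|\le\|H_k(Z)\|_{1/\varepsilon}\Big(\|f\|_\infty\,b^{1-p}\int|K(s)|^p\,ds\Big)^{1/p}\le Cb^{-\varepsilon}.
$$

The lemma applies to $h=H_k/k!$ with $\rho=k\alpha/2\ge(m+1)\alpha/2$. Writing $W_k$ for the corresponding a.s. finite variable $h^*$, we get

$$
|c_k(x,b)A_{kn}|\le CW_k\,(n/b)^\varepsilon\,n^{-(m+1)\alpha/2}. \tag{2.4}
$$

*The remainder.* Let $\widehat K(t)=\int e^{its}K(s)\,ds$. Since $K$ and $K'$ are square integrable, Plancherel's theorem gives

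$$
\int|\widehat K(u)|^2(1+|u|)^2\,du<\infty. \tag{2.5}
$$

By the Cauchy–Schwarz inequality $\widehat K$ is then integrable, so

$$
g_{x,b}(y)=\frac1{2\pi}\int\widehat K(bt)\,e^{-itx}e^{ity}\,dt\qquad\text{for all }x,y.
$$

Let $h_t$ be the image under $\Pi$ of the function $y\mapsto e^{ity}$. Fubini's theorem, applied to the $q$ expectations in the definition of $\Pi$, yields

$$
R_n(x,b)=\frac1{2\pi}\int\widehat K(bt)\,e^{-itx}\,\frac1n\sum_{j=1}^nh_t(Z_j)\,dt.
$$

Since $h_t$ is an orthogonal projection of a function of modulus 1, we have $\|h_t(Z)\|_2\le1$. The lemma, with $k=q$ and $\rho=1/2$, shows that $\|h_t^*\|_2\le C$ for all $t$. Also, $h_t^*$ is jointly measurable in $t$ and the sample point, being a countable supremum of such functions. Hence

$$
V:=\Big\{\int\frac{(h_t^*)^2}{(1+|t|)^{1+2\varepsilon}}\,dt\Big\}^{1/2} \tag{2.6}
$$

has a finite second moment, and so it is a.s. finite. For all $n$, $x$ and $b\in(0,1]$, the Cauchy–Schwarz inequality now gives

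$$
\begin{aligned}
|R_n(x,b)|&\le n^{-1/2+\varepsilon}\int|\widehat K(bt)|\,h_t^*\,dt\\
&\le n^{-1/2+\varepsilon}\,V\Big\{\int|\widehat K(bt)|^2(1+|t|)^{1+2\varepsilon}\,dt\Big\}^{1/2}
\le CV\,n^{-1/2+\varepsilon}\,b^{-1-\varepsilon}.
\end{aligned}\tag{2.7}
$$

In the last step we used $1+|t|\le(1+|bt|)/b$, substituted $u=bt$, and applied (2.5), noting that $1+2\varepsilon\le2$.

Inserting (2.3), (2.4) and (2.7) into (2.2) proves (1.4) with $W=C(V+\sum_{m<k<q}W_k)$. $\square$

**PROOF OF THEOREM 1.** By Taylor's formula with integral remainder, $f(x-bs)$ differs from $\sum_{j=0}^{\ell-1}f^{(j)}(x)(-bs)^j/j!$ by at most $\|f^{(\ell)}\|_\infty|bs|^\ell/\ell!$. Integrating against $K(s)$ and using the moment conditions, we find that

$$
\|K_b*f-f\|_\infty\le Cb^\ell\qquad\text{for all }b>0. \tag{2.8}
$$

Since $\|K*f\|_\infty\le\|K\|_\infty$, the case $b=1$ shows that $f$ is bounded. Thus Proposition 1 applies.

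For large $n$, condition (1.5) gives $n^{-1}\le n^{-\beta}\le b_n\le n^{-\gamma}\le1$. Combining (1.2), (1.4) and (2.8), we obtain

$$
\|D_n-J'_{mn}Y_{mn}\|_\infty
\le C(1+W)\,n^{3\varepsilon}\big\{n^{-\alpha/2}+n^{\beta-(1-m\alpha)/2}+n^{m\alpha/2-\gamma\ell}\big\}.
$$

All three exponents in the braces are negative, so a sufficiently small $\varepsilon$ gives (1.6a).

Because $J_m'$ is uniformly continuous and $K$ has compact support,

$$
\Delta_n:=\|J'_{mn}-J_m'\|_\infty\le\int|K(s)|\,\|J_m'(\cdot-b_ns)-J_m'\|_\infty\,ds\to0.
$$

As $\|Y_{mn}\|_2=1/m!$, we have $\Delta_nY_{mn}\to_P0$, and (1.6b) follows from (1.6a). Under the Hölder condition, the same integral gives $\Delta_n=O(n^{-\gamma\tau})$. The lemma for $h=H_m/m!$, together with (1.2), gives $Y_{mn}=O(n^{2\varepsilon})$ a.s. Choosing $2\varepsilon<\gamma\tau$ shows that (1.6b) then holds almost surely.

Finally, $D_n$ and all multiples of $J_m'$ lie in the closed subspace of $\mathscr C$ spanned by $f$, $J_m'$ and the continuous functions of compact support. This subspace is separable, so its Borel $\sigma$-algebra is generated by the point evaluations, and our processes are Borel random elements of it. The map $y\mapsto J_m'y$ is continuous, so (1.3) gives $J_m'Y_{mn}\to_{\mathscr D}J_m'Y_m$. By (1.6b) and Slutsky's lemma, $D_n\to_{\mathscr D}J_m'Y_m$ in this subspace, and hence in $\mathscr C$. $\square$
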